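# EXACT RATES OF DENSITY ESTIMATION BY GENERALIZED AND CLASSICAL BERNSTEIN POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

We find the best rate of convergence of the generalized Bernstein density estimator, with nonrandom parameters, over every Hölder class on $[0,1]$ and in every $L^p$ norm, $1\le p\le\infty$. For Lipschitz densities, the uniform rate improves from $(\log n/n)^{1/4}$ to the minimax rate $(\log n/n)^{1/3}$. For every smoothness $\beta>0$ and every $p$, a suitably tuned linear combination of $\lceil\beta\rceil$ generalized estimators attains the minimax rate. For $p>4$, every linear combination of classical Bernstein estimators with nonrandom constant coefficients misses that rate by a power of $n$. We also correct the pointwise limit theorem originally stated for the generalized estimator.

**Key Words:** Generalized Bernstein Polynomial; Density Estimation; Minimax Rate; Law of the Logarithm; Bias Reduction

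## 1. INTRODUCTION

Prakasa Rao (2005) used the generalized Bernstein polynomials of Cao (1997) to construct a density estimator $\hat f_{m,s}$ on $[0,1]$, with a degree parameter $m$ and a window parameter $s$. The case $s=1$ is the classical estimator of Vitale (1975) and Babu et al. (2002). For a Lipschitz density $f$, Theorem 4.1 of Prakasa Rao (2005) gives

$$\|\hat f_{m,s}-f\|_\infty=O\big((m\log n/n)^{1/2}+m^{-1/2}+s/m\big)\quad\text{a.s.}\tag{1.1}$$

This is at best $(\log n/n)^{1/4}$, whatever $s$ is. The claim of faster convergence in that paper rests on its Theorem 4.3, which asserts asymptotic normality at the rate $n^{-1/2}s^{-1/2}m^{1/4}$ when $s=o(\sqrt m)$.

We show that the factor $s^{-1/2}$ is absent at interior points, so that this assertion fails (Section 4). The factor belongs instead in the first term of (1.1), provided $ns/m\ge\log n$, and there it yields the rate $(\log n/n)^{1/3}$ (Theorem 3.2). For continuous positive densities, and under growth conditions on $m$ and $s$, we also find the exact constant in the uniform stochastic error (Theorem 3.3). Section 5 gives matching upper and lower bounds for the $L^p$ risk over Hölder classes.

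Our main results, Theorems 6.1 and 6.3, separate the two families of estimators at every smoothness $\beta>0$. In the supremum norm, the best rate of a linear combination with nonrandom constant coefficients is exactly

$$(\log n/n)^{\beta/(2\beta+1)}\ \text{ for generalized estimators},\qquad n^{-\beta/(2\beta+2)}\ \text{ for classical estimators}.$$

There is a gap of a power of $n$ in $L^p$ as well, for every $p>4$. The lower bound allows any number of terms, any degrees and coefficients of any size.

The closest earlier work is Kakizawa (2011), on the bias, variance and mean integrated squared error of a rescaled generalized estimator. We know that paper only through summaries, and we claim no priority for variance formulas or asymptotic normality at a fixed point. For $s=1$, limit laws are due to Stadtmüller (1983) and Gawronski (1985), and the large variance at the boundary was studied by Vitale (1975) and Leblanc (2012). Ouimet (2021) extended the case $s=1$ of (1.1) to the simplex. Lu (2015) improved it on compact subintervals of $(0,1)$ and noted that the classical estimator is not minimax in the supremum norm for twice differentiable densities. Bias reduction was studied by Kakizawa (2004), Leblanc (2010) and Igarashi and Kakizawa (2014).

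For single beta, Dirichlet and gamma kernel estimators, the loss of minimaxity at large $p$ was shown by Bertin and Klutchnikoff (2011), Bertin et al. (2023) and Ouimet (2026). The minimax rates themselves are classical and are attained by other methods. To our knowledge, Theorems 3.2, 3.3, 5.1, 6.1 and 6.3 are new.

## 2. PRELIMINARIES

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and density $f$ on $[0,1]$, and let $F_n$ be the empirical distribution function. Throughout, $1\le s\le m$ are nonrandom integers, and

$$N=m+s-1,\quad b=\frac sm,\quad h(x)=\Big(b^2+\frac{x(1-x)}m\Big)^{1/2},\quad \rho=\min\Big(s,\frac ms\Big),\quad \ell=\log(1+\rho).$$

Note that $h\ge b$ and $|h'|\le1/2$. Positive constants $c,C$, and those implied by $\asymp$, never depend on $n,m,s$ or $x$. The estimator is

$$\hat f_{m,s}(x)=\frac ms\sum_{k=0}^{m-1}\Big[F_n\Big(\frac{k+s}N\Big)-F_n\Big(\frac kN\Big)\Big]\binom{m-1}{k}x^k(1-x)^{m-1-k}.$$

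Let $K,K'$ be binomial $(m-1,x)$, let $U$ be uniform on $[0,1]$, and let $\xi$ be standard normal. These variables are independent of each other and of the sample, and $P_*,E_*$ refer to them alone. Put

$$Y=\frac{K+sU}N,\qquad \kappa_x(y)=b^{-1}P_*(K<Ny\le K+s).$$

Then $\kappa_x$ is $m/N$ times the density of $Y$, where $1/2\le m/N\le1$. Moreover $\hat f_{m,s}(x)=n^{-1}\sum_i\kappa_x(X_i)$. Its mean is $A_{m,s}f(x)$, where

$$A_{m,s}g(x)=\int\kappa_xg=\frac mNE_*g(Y).$$

Write $G=F_n-F$, and let $\nu$ be the corresponding signed measure. The stochastic error $T=\hat f_{m,s}-A_{m,s}f$ satisfies

$$T(x)=\int\kappa_x\,d\nu=b^{-1}E_*\Big[G\Big(\frac{K+s}N\Big)-G\Big(\frac KN\Big)\Big].\tag{2.1}$$

**Lemma 2.1** — *Write $h=h(x)$.*

(a) *The function $\kappa_x$ is unimodal and $\kappa_x\le\min(1/b,C/h)$.*

(b) *We have $|E_*Y-x|\le b$, and $E_*|Y-x|^q\le C_qh^q$ for every $q>0$.*

(c) *There is $c_0>0$ such that $\{\kappa_x\ge c_0/h\}$ is an interval of length at least $c_0h$ contained in $[x-Ch,x+Ch]$. In particular, $\int\kappa_x^q\asymp h^{1-q}$ for every $q\ge1$.*

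**Proof:** The successive values of the step function $\kappa_x$ are proportional to the convolution of a binomial and a discrete uniform law. Both laws are log-concave, so the convolution is log-concave and hence unimodal. Also
$$\kappa_x\le m\max_kP_*(K=k)\le Cm\{1+(m-1)x(1-x)\}^{-1/2}.$$
Together with $\kappa_x\le 1/b$, this gives (a).

Part (b) follows from $Y-x=\{K-E_*K+s(U-x)\}/N$ and the binomial moment bound $E_*|K-E_*K|^q\le C_q\{1+mx(1-x)\}^{q/2}$.

By (b), some interval of length $Ch$ carries $\kappa_x$-mass at least $1/4$. For small $c_0$, the part of it on which $\kappa_x<c_0/h$ carries at most $1/8$. By (a), the remaining part has length at least $c_0h$, after decreasing $c_0$ if necessary. If the interval in (c) contains a point at distance $d$ from $x$, then $c_0^2(d-c_0h)\le\int|y-x|\kappa_x(y)\,dy\le Ch$. Thus $d\le Ch$. ∎

Define $v(x)=E_*(1-|K-K'|/s)_+$. The windows $(K,K+s]$ and $(K',K'+s]$ overlap in length $(s-|K-K'|)_+$. Hence

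$$\int\kappa_x^2=\frac mN\,\frac{v(x)}b.\tag{2.2}$$

Lemma 2.1 gives $\int\kappa_x^q|f-f(x)|\le Ch(x)^{1-q}E_*|f(Y)-f(x)|$. So, if $f$ is continuous and $b\to0$, then for $q\ge1$ and uniformly in $x$,

$$E\kappa_x^q(X_1)=(f(x)+o(1))\int\kappa_x^q,\qquad bE\kappa_x^2(X_1)=f(x)v(x)+o(1).\tag{2.3}$$

For $0<\lambda<\infty$, put

$$v_\lambda(x)=E_*\big(1-\sqrt{2x(1-x)}\,|\xi|/\lambda\big)_+ .$$

Let $v_\infty=1$, and let $v_0$ be the indicator of $\{0,1\}$. If $s/\sqrt m\to\lambda\in(0,\infty]$ and $m\to\infty$, then $v\to v_\lambda$ uniformly. Indeed, along any sequence of points tending to $x\in[0,1]$, the variable $(K-K')/\sqrt m$ converges in law to $\sqrt{2x(1-x)}\,\xi$.

**Lemma 2.2** — *Suppose $f\le M$, and let $I$ be an interval of length at most $u$. Then, with $J$ ranging over intervals and $c=c(M)$,*

$$P\Big(\sup_{J\subset I}|\nu(J)|>z\Big)\le4\exp\{-cnz^2/(u+z)\},\qquad z>0.$$

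**Proof:** This is standard. Let $S$ be the number of observations in $I$. By Bernstein's inequality, $P(|S-ES|>nz/2)\le2\exp\{-cnz^2/(u+z)\}$. Outside this event, $S\le n(Mu+z/2)$ and $n|\nu(J)|\le nz/2+2SD_S$. Here $D_S$ is the Kolmogorov statistic of the $S$ observations in $I$ relative to their conditional law. Now apply the Dvoretzky–Kiefer–Wolfowitz inequality $P(D_S>y\mid S)\le2e^{-2Sy^2}$ (Massart (1990)) with $y=nz/(4S)$. ∎

Fix $\beta,L>0$ and put $r=\lceil\beta\rceil$. Let $\Sigma=\Sigma(\beta,L)$ be the class of densities on $[0,1]$ such that

$$|f^{(r-1)}(x)-f^{(r-1)}(y)|\le L|x-y|^{\beta-r+1}.$$

Each $f\in\Sigma$ is within $L$ of its Taylor polynomial of degree $r-1$ at any point, and this polynomial has $L^1$ norm at most $1+L$. Hence $f,\dots,f^{(r-1)}$ are bounded uniformly over $\Sigma$. For an estimator $\tilde f$, define

$$R_p(\tilde f)=\sup_{f\in\Sigma}\big(E\|\tilde f-f\|_p^p\big)^{1/p}\quad(1\le p<\infty),\qquad R_\infty(\tilde f)=\sup_{f\in\Sigma}\big(E\|\tilde f-f\|_\infty^2\big)^{1/2}.$$

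The infimum of $R_p$ over all estimators has order $n^{-\beta/(2\beta+1)}$ for $p<\infty$ and $(\log n/n)^{\beta/(2\beta+1)}$ for $p=\infty$ (cf. Bretagnolle and Huber (1979), Khas'minskii (1978)). We call these the minimax rates.

**Lemma 2.3** — *For $1\le p\le\infty$,*

$$\sup_{f\in\Sigma}\|A_{m,s}f-f\|_p\asymp B:=m^{-\beta/2}+b^{\min(\beta,1)}.$$

**Proof:** Taylor's formula, Lemma 2.1(b) and $1-m/N\le b$ give $|A_{m,s}f-f|\le C(b+h^{\min(\beta,2)})$. This is at most $CB$, because $1/m\le b$.

For the lower bound, put $H=h(1/2)\asymp m^{-1/2}+b$, and let $g(y)=\cos\omega y$ with $\omega\in2\pi\mathbb N$. The integral of $g$ over an interval is at most $2/\omega$ in modulus, and the level sets of $\kappa_x$ are intervals. Therefore
$$|A_{m,s}g(x)|\le2\|\kappa_x\|_\infty/\omega\le C/(H\omega),\qquad 1/4\le x\le3/4.$$
Choose $\omega\asymp1/H$ so that this is at most $1/\pi$. Since $\int_{1/4}^{3/4}|g|=1/\pi$, we get $\|A_{m,s}g-g\|_1\ge1/(2\pi)$. Both functions $1\pm c\omega^{-\beta}g$ lie in $\Sigma$, so one of them has bias at least $cH^\beta$ in $L^1$.

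Next let $g(y)=y-1/2$. Then $A_{m,s}g=m(m-1)N^{-2}g$, and $1-m(m-1)N^{-2}\ge s/N\ge b/2$. So one of the densities $1\pm cg\in\Sigma$ has bias at least $cb$ in $L^1$. Finally, $H^\beta+b\ge cB$. ∎

## 3. UNIFORM ERROR OF THE DENSITY ESTIMATOR

We first bound $T$ on intervals of length comparable with $h$.

**Lemma 3.1** — *Suppose $f\le M$. Let $x_0\in[0,1]$ and $h=h(x_0)$. Then, with constants depending only on $M$,*

$$P\Big(\sup_{|x-x_0|\le h}|T(x)|>z\Big)\le C\exp\{-cnhz^2/(1+z)\},\qquad z>0.$$

**Proof:** For an interval $J$, let $d(J)=\sup_{y\in J}|y-x_0|$, and put $\Omega=\sup_J|\nu(J)|/(h+d(J))$. Apply Lemma 2.2 to the intervals with $2^ih\le h+d(J)<2^{i+1}h$, for each $i\ge0$. This gives

$$P(\Omega>z)\le4\sum_{i\ge0}\exp\{-c2^inhz^2/(1+z)\}.$$

If the exponent for $i=0$ is at least one in modulus, the sum is at most a constant times its first term. Otherwise a bound of the stated form is trivial. So $\Omega$ satisfies the stated bound.

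Let $|x-x_0|\le h$. Then $h/2\le h(x)\le3h/2$. By Lemma 2.1, every nonempty level set $J_u=\{\kappa_x>u\}$ is an interval containing a maximizer of $\kappa_x$, and this maximizer is within $Ch$ of $x_0$. Thus $d(J_u)\le|J_u|+Ch$, and

$$|T(x)|\le\int_0^{\|\kappa_x\|_\infty}|\nu(J_u)|\,du\le\Omega\Big(Ch\|\kappa_x\|_\infty+\int\kappa_x\Big)\le C\Omega .\qquad∎$$

For $a\ge1$, let $H_a=\{x:h(x)\le ab\}$. On this set $\min(x,1-x)\le2a^2s^2/m$. Since $\rho b=\min(s^2/m,1)$, the set $H_a$ consists of at most two intervals, of total length at most $4a^2\rho b$. Consequently $\{2^iab\le h<2^{i+1}ab\}$ is covered by at most $C4^ia^2\rho$ intervals of radius $b$ centred in it. Applying Lemma 3.1 to each interval and summing over $i\ge0$ as before, we obtain

$$P\Big(\sup_{h(x)\ge ab}|T(x)|>z\Big)\le Ca^2\rho\exp\{-c\,a\,nbz^2/(1+z)\}.\tag{3.1}$$

This leads to the following improvement of (1.1).

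**Theorem 3.2** — *Put $V_\infty=(\ell/(nb))^{1/2}$. If $f\le M$, then*

$$\big(E\|T\|_\infty^2\big)^{1/2}\le C(M)\,(V_\infty+V_\infty^2).\tag{3.2}$$

*If $f\in\Sigma$, and $m,s$ depend on $n$ in such a way that $ns/m\ge\log n$, then*

$$\|\hat f_{m,s}-f\|_\infty=O\Big(\Big(\frac{m\log n}{ns}\Big)^{1/2}+m^{-\beta/2}+\Big(\frac sm\Big)^{\min(\beta,1)}\Big)\quad a.s.$$

*In particular, if $f$ is Lipschitz, $m=s^2$ and $s\asymp(n/\log n)^{1/3}$, the error is $O((\log n/n)^{1/3})$ almost surely.*

**Proof:** For $a=1$, the supremum in (3.1) is over all of $[0,1]$. Integration of this tail bound gives (3.2). Next take $z=D(\log n/(nb))^{1/2}\le D$. Since $\rho\le1/b\le n$ for $n\ge3$, the probabilities in (3.1) are summable when $D$ is large. The Borel–Cantelli lemma and Lemma 2.3 complete the proof. ∎

The next theorem gives the exact constant. It is a counterpart of the law of the logarithm of Stute (1982) for kernel estimators. The lower bound uses a truncated second moment of likelihood ratios, a device from minimax testing (cf. Ingster and Suslina (2003)).

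**Theorem 3.3** — *Let $f$ be continuous and positive on $[0,1]$. Along any sequence of triples $(n,m,s)$ such that*

$$\rho\to\infty,\qquad nb/\log\rho\to\infty,\qquad s/\sqrt m\to\lambda\in[0,\infty],$$

*we have, in probability,*

$$\Big(\frac{ns}{2m\log\rho}\Big)^{1/2}\|\hat f_{m,s}-E\hat f_{m,s}\|_\infty\to\sigma:=\max_{0\le x\le1}\{f(x)v_\lambda(x)\}^{1/2}.$$

**Proof:** Put $t=(\log\rho/(nb))^{1/2}$. Then $t\to0$, $b\to0$ and $s\to\infty$. Let $0<\varepsilon<1/4$.

*Upper bound.* By (3.1), we can fix $a$, independent of $\varepsilon$, such that $\sup_{x\notin H_a}|T(x)|\le\sigma t$ with probability tending to one. By (2.3), $bE\kappa_x^2(X_1)\le\sigma^2+o(1)$ uniformly on $H_a$. For $\lambda=0$ this holds because $v\le1$ and $H_a$ shrinks to $\{0,1\}$.

Cover $H_a$ by $O(\rho)$ intervals $[x_0,x_0+\varepsilon b]$ with $x_0\in H_a$. Since $\kappa_x\le1/b$ and $t\to0$, Bernstein's inequality gives

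$$P\big(|T(x_0)|>(1+\varepsilon)\sqrt2\,\sigma t\big)\le2\rho^{-(1+\varepsilon)^2+o(1)}=o(1/\rho).\tag{3.3}$$

It remains to control the oscillation on each of these intervals. For $i\in\mathbb Z$, put $I_i=(x_0+i\varepsilon b,\,x_0+(i+1)\varepsilon b]$ and $w_i=1+\varepsilon|i|$. Let
$$\Omega'=\sup_iw_i^{-1}\sup_{J\subset I_i}|\nu(J)|.$$
By Lemma 2.2, there is $C_1$, independent of $\varepsilon$, such that eventually

$$P(\Omega'>C_1\sqrt\varepsilon\,tb)\le4\sum_i\rho^{-2w_i}=O(\rho^{-2}).\tag{3.4}$$

Counting the cells $I_i$ that meet $(y,y+u]$, we have, for $u\ge0$,

$$|G(y+u)-G(y)|\le\Omega'\Big(2+\frac u{\varepsilon b}\Big)\Big(2+\frac{|y-x_0|+u}b\Big).\tag{3.5}$$

For $x_0\le x\le \min(1,x_0+\varepsilon b)$, couple the binomial variables for $x_0$ and $x$ as $K$ and $K+\Delta$, where $\Delta$ is binomial $(m-1,x-x_0)$. Once $\varepsilon s\ge1$, we have $E_*\Delta^2\le2\varepsilon^2s^2$. In (2.1), apply (3.5) with $u=\Delta/N$ and with $y=K/N$ or $y=(K+s)/N$. In both cases $E_*|y-x_0|^2\le Ca^2b^2$. The Cauchy–Schwarz inequality now gives $|T(x)-T(x_0)|\le Ca\Omega'/b$.

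Summing (3.3) and (3.4) over the $O(\rho)$ points $x_0$, we conclude that

$$\|T\|_\infty\le\{(1+\varepsilon)\sqrt2\,\sigma+Ca\sqrt\varepsilon\}\,t$$

with probability tending to one, where $C$ does not depend on $\varepsilon$.

*Lower bound.* Here constants may depend on $\varepsilon$. For a small $\eta>0$, there is eventually an interval $I$ of length at least $\eta\rho b$ on which $h\le Cb$ and $fv\ge(1-\varepsilon)\sigma^2$. If $\lambda>0$, take a fixed neighbourhood of a maximizer of $fv_\lambda$. If $\lambda=0$, take $[0,\eta s^2/m]$ or its mirror image, on which $v\ge1-E_*|K-K'|/s\ge1-\sqrt{2\eta}$.

For a large fixed $D$, choose points $x_1,\dots,x_k\in I$ with spacing $3Db$ and $k\ge c\rho$. Let $\psi_j$ equal $\kappa_{x_j}$ on $[x_j-Db,x_j+Db]$ and zero elsewhere. By Lemma 2.1, $\int(\kappa_{x_j}^2-\psi_j^2)f\le C/(D^2b)$. So (2.3) gives, for $D$ large enough,

$$(1-3\varepsilon)\sigma^2/b\le e_j:=E\psi_j^2(X_1)\le C/b.$$

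Put
$$\varphi_j=\frac{\psi_j-E\psi_j(X_1)}{\sqrt{e_j}},\qquad\theta=(1-\varepsilon)\Big(\frac{2\log\rho}n\Big)^{1/2}.$$
Uniformly in $j$, we have $\|\theta\varphi_j\|_\infty=O(t)$ and $E\varphi_j^2(X_1)\to1$. The $\psi_j$ are nonnegative and have disjoint supports, so $E\varphi_i(X_1)\varphi_j(X_1)\le0$ for $i\ne j$.

Let $P_j$ be the law of a sample from the density $f(1+\theta\varphi_j)$, and let $\Lambda_j=dP_j/dP$. For $i\ne j$,
$$E\Lambda_i\Lambda_j=\{1+\theta^2E\varphi_i(X_1)\varphi_j(X_1)\}^n\le1.$$

Under $P_j$, the variable $\log\Lambda_j$ has mean $(1+o(1))n\theta^2/2=((1-\varepsilon)^2+o(1))\log\rho$ and variance $O(\log\rho)$. Under the same law, $T(x_j)=\hat f_{m,s}(x_j)-A_{m,s}f(x_j)$ has mean $(1+o(1))\theta\sqrt{e_j}$ and variance $O(1/(nb))=o(t^2)$. By Chebyshev's inequality, the events

$$\Gamma_j=\{T(x_j)\ge(1-4\varepsilon)\sqrt2\,\sigma t,\ \Lambda_j\le\rho^{1-\varepsilon}\}$$

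satisfy $\min_jP_j(\Gamma_j)\to1$.

Set $Z=k^{-1}\sum_j\Lambda_j1_{\Gamma_j}$. Then $EZ\to1$ and $EZ^2\le1+\rho^{1-\varepsilon}/k\to1$. Therefore $P(\bigcup_j\Gamma_j)\ge(EZ)^2/EZ^2\to1$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Remarks:** If $s=o(\sqrt m)$, then $\sigma^2=\max(f(0),f(1))$ and the logarithm is $\log s$. The size of the uniform error is then decided at the endpoints. If $s/\sqrt m\to\infty$, then $\sigma^2=\|f\|_\infty$, as for a uniform kernel of width $s/m$.

## 4. LIMITING DISTRIBUTION OF THE DENSITY ESTIMATOR

**Theorem 4.1** — *Let $f$ be continuous on $[0,1]$. Let $m,s$ and $x\in[0,1]$ depend on $n$, with $s/m\to0$ and $\liminf f(x)>0$. Then*

$$\operatorname{Var}\hat f_{m,s}(x)\sim\frac{m}{ns}f(x)v(x)\asymp\frac1{nh(x)}.\tag{4.1}$$

*The variable $T(x)/\{\operatorname{Var}T(x)\}^{1/2}$ converges in law to $N(0,1)$ if and only if $nh(x)\to\infty$. Its Kolmogorov distance from $N(0,1)$ is $O((nh(x))^{-1/2})$. If, in addition, $x\in(0,1)$ is fixed and $s=o(\sqrt m)$, then*

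$$\operatorname{Var}\hat f_{m,s}(x)\sim\frac{\sqrt m}n\gamma(x),\qquad\gamma(x)=f(x)\{4\pi x(1-x)\}^{-1/2}.\tag{4.2}$$

**Proof:** Write $h=h(x)$ and $Z_1=\kappa_x(X_1)-E\kappa_x(X_1)$. We have $h\to0$ and $E\kappa_x(X_1)\le\|f\|_\infty$. So (2.2), (2.3) and Lemma 2.1 give (4.1), together with
$$EZ_1^3\asymp E|Z_1|^3\asymp h^{-2},\qquad EZ_1^4\asymp h^{-3}.$$
The Berry–Esseen theorem gives the bound on the distance, and hence sufficiency.

Suppose $nh$ has a finite limit along a subsequence. If this limit is positive, the standardized variable has a bounded fourth moment and a third moment bounded away from zero. It therefore cannot converge to $N(0,1)$. If the limit is zero, then $E|T(x)|\le2\|f\|_\infty$ while the variance diverges, so the standardized variable tends to zero in probability.

In the last case of the theorem, the local limit theorem gives $P_*(K-K'=j)\sim\{4\pi mx(1-x)\}^{-1/2}$ uniformly for $|j|<s$. Since $\sum_{|j|<s}(1-|j|/s)=s$, relation (4.2) follows from (4.1). ∎

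**Remarks:** The right side of (4.2) does not contain $s$. For example, $f=1$, $s=2$ and $m=n$ satisfy the hypotheses of Theorem 4.3 of Prakasa Rao (2005). Yet $n^{1/2}s^{1/2}m^{-1/4}(\hat f_{m,s}(x)-f(x))$ then converges to $N(0,2\gamma(x))$ rather than to $N(0,\gamma(x))$. The variance calculation in that paper treats the windows $(k/N,(k+s)/N]$ as disjoint, which they are only for $s=1$. At the endpoints $v=1$, and there the variance is indeed divided by $s$.

## 5. MAXIMAL RISK OF THE DENSITY ESTIMATOR

For $1\le p<\infty$, let $\Psi_p(u)=u^{-p/2}$ for $u\ge1$ and $\Psi_p(u)=u^{1-p}$ for $0<u\le1$. Put

$$V_p=\Big(\int_0^1\Psi_p(nh(x))\,dx\Big)^{1/p}.$$

Suppose $nb\ge1$. If $s\ge\sqrt m$, then $h\asymp b$ and $V_p\asymp(nb)^{-1/2}$. If $s\le\sqrt m$, we split the integral at distance $s^2/m$ from the endpoints and obtain

$$V_p\asymp\frac{m^{1/4}}{\sqrt n}\times\begin{cases}1,&p<4,\\ \{1+\log(m/s^2)\}^{1/4},&p=4,\\ (m/s^2)^{1/4-1/p},&4<p<\infty.\end{cases}\tag{5.1}$$

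Recall $B$ from Lemma 2.3 and $V_\infty$ from Theorem 3.2.

**Theorem 5.1** — *Let $\beta,L>0$ and $1\le p\le\infty$. For all $n\ge1$ and $1\le s\le m$,*

$$\min\{1,R_p(\hat f_{m,s})\}\asymp\min\{1,B+V_p\},$$

*with constants depending only on $\beta,L$ and $p$.*

**Proof:** By Jensen's inequality and the triangle inequality, $R_p$ is of the order of the maximal bias plus the maximal norm of $T$. Lemma 2.3 deals with the bias. In proving the lower bound, we may assume that $\max h$ is less than a small constant, since otherwise $B\ge c$.

Let $p<\infty$. Put $Z_i=\kappa_x(X_i)-E\kappa_x(X_i)$ and $u=nh(x)$. We use the Marcinkiewicz–Zygmund inequality
$$E\Big|\sum Z_i\Big|^p\asymp E\Big(\sum Z_i^2\Big)^{p/2},$$
and, for $p\ge2$, Rosenthal's bound $E|\sum Z_i|^p\le C\{(nEZ_1^2)^{p/2}+nE|Z_1|^p\}$ (cf. Petrov (1995)).

For $p\ge2$, Rosenthal's bound and Lemma 2.1 give $E|T(x)|^p\le C(u^{-p/2}+u^{1-p})$. For $p\le2$, Jensen's inequality gives the bound $Cu^{-p/2}$, and the inequality $(\sum Z_i^2)^{p/2}\le\sum|Z_i|^p$ gives the bound $Cu^{1-p}$. In either case $E|T(x)|^p\le C\Psi_p(u)$, so

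$$\sup_{f\in\Sigma}\big(E\|T\|_p^p\big)^{1/p}\le CV_p.\tag{5.2}$$

For the reverse inequality, take $f=1$. By Lemma 2.1(c), $Z_i\ge c_0/(2h(x))$ whenever $X_i$ falls in a certain interval of length $c_0h(x)$. Hence $E|T(x)|^p\ge cu^{-p}ES^{p/2}$, where $S$ is binomial $(n,c_0h(x))$. If $u\ge1$, the Paley–Zygmund inequality gives $ES^{p/2}\ge cu^{p/2}$. If $u\le1$, then $ES^{p/2}\ge P(S\ge1)\ge cu$. Thus $E|T(x)|^p\ge c\Psi_p(u)$, as required.

Now let $p=\infty$. The upper bound follows from (3.2). For $f=1$ and $b\le1/2$, we must bound
$$\varepsilon^2:=E\|T\|_\infty^2/\min(1,V_\infty^2)$$
away from zero. Since $\kappa_0=b^{-1}1_{(0,s/N]}$, we have $\operatorname{Var}T(0)\ge1/(4nb)$, and so $\varepsilon^2\ge1/(4\ell)$.

Suppose $\varepsilon\to0$ along a sequence of triples. Then $\rho\to\infty$, and we may assume that $s/\sqrt m$ converges in $[0,\infty]$. Let $T'$ be the stochastic error with the same $m,s$ and the larger sample size $n'=\lceil\max(n,\ell/b)/\varepsilon\rceil$. It is the average of the stochastic errors of all subsamples of size $n$, so $E\|T'\|_\infty^2\le E\|T\|_\infty^2$. Theorem 3.3 applies to $T'$ and gives, eventually,

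$$E\|T'\|_\infty^2\ge\frac{\ell}{n'b}\ge\frac\varepsilon2\min(1,V_\infty^2).$$

Hence $\varepsilon^2\ge\varepsilon/2$, which is a contradiction. ∎

**Corollary 5.2** — *As $n\to\infty$, the order of $\inf_{1\le s\le m}R_p(\hat f_{m,s})$ is as follows.*

| | $0<\beta\le1$ | $1<\beta<2$ | $\beta\ge2$ |
|---|---|---|---|
| $1\le p<4$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/(2\beta+1)}$ | $n^{-2/5}$ |
| $p=4$ | $n^{-\beta/(2\beta+1)}$ | $(\sqrt{\log n}/n)^{\beta/(2\beta+1)}$ | $(\sqrt{\log n}/n)^{2/5}$ |
| $4<p<\infty$ | $n^{-\beta/(2\beta+1)}$ | $n^{-\beta/(3\beta-4(\beta-1)/p)}$ | $n^{-1/(3-2/p)}$ |
| $p=\infty$ | $(\log n/n)^{\beta/(2\beta+1)}$ | $(\log n/n)^{1/3}$ | $n^{-1/3}$ |

*Thus a single generalized estimator can attain the minimax rate if and only if either $\beta\le1$, or $\beta\le2$ and $p<4$.*

**Proof:** For $\beta\ge2$ we have $B\asymp b$, so we may assume $\beta\le2$. Let $\delta$ be the entry in the table, and put

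$$m_\delta=\lceil\delta^{-2/\beta}\rceil,\qquad s_\delta=\lceil m_\delta\,\delta^{1/\min(\beta,1)}\rceil .$$

For this pair, $B\asymp\delta$, and $nb\ge1$ when $n$ is large. If $\beta\le1$, then $s_\delta\asymp\sqrt{m_\delta}$. If $\beta>1$, then $m_\delta/s_\delta^2\asymp\delta^{2/\beta-2}$. Also $\ell\asymp\log n$ for $\beta<2$, and $\ell\asymp1$ for $\beta=2$. Substitution in the formulas for $V_p$ gives $V_p\asymp\delta$ in every case. This proves the upper bound.

Any pair with $B\le\delta$ has $m\ge m_\delta$ and $b\le s_\delta/m_\delta$. As a function of $(m,b)$, the quantity $V_p$ is nondecreasing in $m$ and nonincreasing in $b$. For $p=\infty$ this follows from $nV_\infty^2=b^{-1}\log(1+\min(mb,1/b))$. Hence every pair has either $B>\delta$ or $V_p\ge c\delta$. ∎

## 6. ESTIMATION BY LINEAR COMBINATIONS

We now remove the restriction on $\beta$ by extrapolation. The device goes back to Butzer (1953) for Bernstein polynomials and to Schucany and Sommers (1977) for kernel estimators. Leblanc (2010) applied it with $s=1$. We apply it along the curve $s=\sqrt m$, on which $h(x)$ has the same order throughout $[0,1]$.

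With $r=\lceil\beta\rceil$, let $\alpha_j=\prod_{i\le r,\,i\ne j}j/(j-i)$ for $1\le j\le r$. Lagrange interpolation at the points $1/j$ shows that

$$\sum_j\alpha_j=1,\qquad\sum_j\alpha_jj^{-l}=0\quad(1\le l<r).\tag{6.1}$$

For an integer $q\ge1$, define the polynomial estimator

$$\tilde f_q=\sum_{j=1}^r\alpha_j\hat f_{(jq)^2,\,jq}.$$

Let $k_x$ be the density of $U-x+\sqrt{x(1-x)}\,\xi$, and put $\tau^2(x)=\int\{\sum_j\alpha_jjk_x(jz)\}^2dz$. This is positive, because the function in braces has integral one.

**Theorem 6.1** — *Let $\beta,L>0$.*

(a) *If $q\asymp n^{1/(2\beta+1)}$, then $R_p(\tilde f_q)=O(n^{-\beta/(2\beta+1)})$ for every $1\le p<\infty$. If $q\asymp(n/\log n)^{1/(2\beta+1)}$, then $R_\infty(\tilde f_q)=O((\log n/n)^{\beta/(2\beta+1)})$.*

(b) *Let $f\in\Sigma$, and fix $x\in[0,1]$ with $f(x)>0$. If $q/n\to0$ and $n/q^{2\beta+1}\to0$, then*

$$(n/q)^{1/2}\big(\tilde f_q(x)-f(x)\big)\xrightarrow{\ \mathcal L\ }N\big(0,f(x)\tau^2(x)\big).$$

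**Proof:** Let $m=s^2$ and $u=1/s$, and put $\mu_l(u,x)=\int(y-x)^l\kappa_x(y)\,dy$. The moment $E_*K^i$ is a polynomial in $(m,x)$ of degree at most $i$ in $m$. So $u^{2i}E_*(K+sU)^i$ is a polynomial in $(u,x)$. Since $Nu^2=1+u-u^2$, the function $\mu_l$ is a polynomial divided by $(1+u-u^2)^{l+1}$. It therefore extends smoothly to $[0,1]^2$.

By Lemma 2.1(b), $\mu_0(0,x)=1$ and $\mu_l(0,x)=0$ for $l\ge1$. Taylor's formula in $u$ and (6.1) give, uniformly in $x$,

$$\sum_j\alpha_j\mu_l\big(1/(jq),x\big)=1_{\{l=0\}}+O(q^{-r}),\qquad0\le l<r.$$

Expand $f$ about $x$ to order $r-1$. The remainder is at most $L|y-x|^\beta$, and $h\asymp1/q$ for each of the $r$ estimators. Hence

$$\sup_{f\in\Sigma}\|E\tilde f_q-f\|_\infty\le C(q^{-r}+q^{-\beta})\le Cq^{-\beta}.\tag{6.2}$$

For the choices of $q$ in (a), each of the $r$ estimators has $V_p\asymp(q/n)^{1/2}$ for $p<\infty$, and $V_\infty\asymp(q\log q/n)^{1/2}$. Part (a) follows from (3.2), (5.2) and (6.2).

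For (b), the kernel with $(m,s)=(q^2,q)$ satisfies

$$q^{-1}\kappa_x(x+z/q)=P_*\Big(x-1+\frac{zN}{q^2}\le\frac{K-E_*K}q<x+\frac{zN}{q^2}\Big)\to k_x(z)$$

for almost every $z$. These functions lie between zero and one, and their integrals tend to one. By Scheffé's lemma they converge in $L^1(\mathbb R)$, and hence in $L^2(\mathbb R)$.

It follows that the kernel $\tilde\kappa_x$ of $\tilde f_q$ satisfies $\int\tilde\kappa_x^2\sim q\tau^2(x)$. Also $|\tilde\kappa_x|\le Cq$, $\int|\tilde\kappa_x|\le C$ and $\int|\tilde\kappa_x||f-f(x)|\to0$. Thus $\operatorname{Var}\tilde\kappa_x(X_1)\sim qf(x)\tau^2(x)$, and the Lyapunov ratio is $O((q/n)^{1/2})$. The bias is negligible by (6.2). ∎

We next prove that classical estimators cannot be combined to the same effect. We need the following facts about polynomials on $[0,1]$ (cf. DeVore and Lorentz (1993), Ditzian and Totik (1987)).

**Lemma 6.2** — *Let $Q$ be a polynomial of degree at most $d\ge1$.*

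(a) (Nikolskii) $\|Q\|_\infty\le C_pd^{2/p}\|Q\|_p$ *for $1\le p\le\infty$.*

(b) (Bernstein) $\{x(1-x)\}^{j/2}|Q^{(j)}(x)|\le C_jd^j\|Q\|_\infty$ *for $j\ge0$.*

(c) (Korkin–Zolotarev) *If $a$ is the coefficient of $x^d$ in $Q$, then $\|Q\|_1\ge4^{-d}|a|$.*

(d) *The $L^2$ distance from a Lipschitz function $g$ to the polynomials of degree at most $d$ is at most $d^{-1}\{\int_0^1y(1-y)g'(y)^2dy\}^{1/2}$.*

Part (d) follows by expanding $g$ in Legendre polynomials, which are the eigenfunctions of $g\mapsto-(y(1-y)g')'$ with eigenvalues $l(l+1)$.

**Theorem 6.3** — *Let $\beta,L>0$ and $4<p\le\infty$. There is $c=c(\beta,L,p)>0$ such that, for every $n\ge1$ and every finite sum $\tilde f=\sum_mc_m\hat f_{m,1}$ with nonrandom real constants $c_m$, which may depend on $n$,*

$$R_p(\tilde f)\ge c\,n^{-\beta/(2\beta+2-4/p)}.$$

*This order is attained by such a sum whenever $\beta\ge2/p$. In particular, it is attained for every $\beta>0$ when $p=\infty$.*

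**Proof:** The idea is that the variance near the endpoint $0$ limits how well the estimator can reproduce the leading coefficient of a polynomial of high degree.

Write $R=R_p(\tilde f)$, $\zeta=1-2/p$ and $A=\sum c_mA_{m,1}$. We may assume $R\le1$. Let $\tilde\kappa_x$ be the kernel of $A$, and let $W$ be the $L^p$ norm of $x\mapsto\|\tilde\kappa_x\|_2$.

For $f=1$, the mean of $\tilde f$ is the constant $\bar c=\sum c_m$, so $|\bar c-1|\le R$. Moreover $\|\tilde\kappa_x\|_2^2=n\operatorname{Var}\tilde f(x)+\bar c^2$. Since $p\ge2$, these facts and the Cauchy–Schwarz inequality give

$$W\le\sqrt nR+2,\qquad\|Ag\|_p\le W\|g\|_2\quad(g\in L^2).\tag{6.3}$$

*Step 1: leading coefficients.* Let $k\ge2$. Define
$$\pi_k(t)=\prod_{i=1}^k(1-it)\quad(0\le t\le1/k),\qquad\pi_k(t)=0\quad(t\ge1/k).$$
We have $A_{m,1}g(x)=E_*g((K+U)/m)$. So $A_{m,1}$ maps the polynomials of degree at most $k$ into themselves. It multiplies their coefficient of $x^k$ by

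$$(m-1)(m-2)\cdots(m-k)/m^k=\pi_k(1/m).$$

This also holds for $m\le k$, when both sides vanish. Hence $A$ multiplies that coefficient by $\Theta_k=\sum c_m\pi_k(1/m)$.

On the other hand, $A_{m,1}g(0)=m\int_0^{1/m}g$. Therefore

$$\Theta_k=A\chi(0),\qquad\text{where }\chi(t)=(t\pi_k(t))'.\tag{6.4}$$

*Step 2: a bound at the endpoint.* We claim that

$$|A1_{[0,t]}(0)|\le CWt^{\zeta/2},\qquad0<t\le1.\tag{6.5}$$

Let $S_d$ be the $L^2$ projection of $1_{[0,t]}$ on the polynomials of degree at most $d$, where $d\ge t^{-1/2}$. Put $\delta=\sqrt t/d\le t$. Replacing the jump of $1_{[0,t]}$ by a linear descent on $[t-\delta,t]$ changes the function by at most $\delta^{1/2}$ in $L^2$. Lemma 6.2(d) then gives

$$\|1_{[0,t]}-S_d\|_2\le\delta^{1/2}+d^{-1}(t/\delta)^{1/2}=2t^{1/4}d^{-1/2}.$$

Let $d_j=2^j\lceil t^{-1/2}\rceil$, $g_0=S_{d_0}$ and $g_j=S_{d_j}-S_{d_{j-1}}$. Then $1_{[0,t]}=\sum_{j\ge0} g_j$ in $L^2$, and $\|g_j\|_2\le Ct^{1/2}2^{-j/2}$. The polynomial $Ag_j$ has degree at most $d_j$. By Lemma 6.2(a) and (6.3),

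$$|Ag_j(0)|\le Cd_j^{2/p}W\|g_j\|_2\le CWt^{\zeta/2}\,2^{j(2/p-1/2)}.$$

These bounds are summable because $p>4$. The functional $g\mapsto Ag(0)$ is continuous on $L^2$, so (6.5) follows.

*Step 3: the size of $\Theta_k$.* Differentiate the product $\pi_k$, and bound each remaining factor by $1-it\le e^{-it}$. This gives

$$|\pi_k^{(j)}(t)|\le e^2k^{2j}e^{-k^2t/2},\qquad0\le t<1/k,\quad j=0,1,2.$$

Hence $|\chi'(t)|\le Ck^2(1+k^2t)e^{-k^2t/2}$ on $(0,1/k)$. The left limit $\chi_-$ of $\chi$ at $1/k$ satisfies $|\chi_-|\le Cke^{-k/2}$. Almost everywhere,

$$\chi=\chi_-1_{[0,1/k]}-\int_0^{1/k}\chi'(t)1_{[0,t]}\,dt .$$

By (6.4) and (6.5),

$$|\Theta_k|\le CW\Big(ke^{-k/2}+\int_0^\infty t^{\zeta/2}k^2(1+k^2t)e^{-k^2t/2}dt\Big)\le C_2Wk^{-\zeta}.\tag{6.6}$$

*Step 4: a density with large bias.* For $k>2r$, consider the polynomial

$$g(x)=\{x(1-x)\}^r\cos\{(k-2r)\arccos(2x-1)\}.$$

It has degree $k$ and leading coefficient $\pm2^{-4r-1}4^k$. Leibniz's rule and Lemma 6.2(b) give $\|g^{(j)}\|_\infty\le Ck^j$ for $0\le j\le r$. Therefore

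$$|g^{(r-1)}(x)-g^{(r-1)}(y)|\le C\min(k^{r-1},k^r|x-y|)\le Ck^\beta|x-y|^{\beta-r+1}.$$

So $f=1+c_1k^{-\beta}(g-\int g)$ belongs to $\Sigma$ for a small $c_1=c_1(\beta,L)$. By Step 1, the coefficient of $x^k$ in $Af-f$ is $\pm c_1k^{-\beta}2^{-4r-1}4^k(\Theta_k-1)$. Lemma 6.2(c) yields

$$R\ge\|Af-f\|_1\ge ck^{-\beta}|\Theta_k-1|.\tag{6.7}$$

*Step 5: the choice of $k$.* Take the smallest $k>2r$ such that $C_2Wk^{-\zeta}\le1/2$. By (6.3), $k\le C(1+\sqrt nR)^{1/\zeta}$. Then (6.6) and (6.7) give

$$R\ge c(1+\sqrt nR)^{-\beta/\zeta}.$$

If $\sqrt nR\le1$, this shows that $R\ge c$. Otherwise it shows that $R^{1+\beta/\zeta}\ge cn^{-\beta/(2\zeta)}$. In both cases $R\ge cn^{-\beta/(2\beta+2\zeta)}$, which is the asserted bound.

*Step 6: attainment.* Let $\beta\ge2/p$ and $m=\lfloor n^{1/(\beta+\zeta)}\rfloor$, so that $m\le n$. Take $\tilde f=\sum_{j=1}^r\alpha_j\hat f_{jm,1}$. For $s=1$, the moments $\int(y-x)^l\kappa_x(y)\,dy$ are polynomials in $(1/m,x)$, and $h\le Cm^{-1/2}$. The argument for (6.2) therefore bounds the bias by $Cm^{-\beta/2}$.

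Each term has $nb\ge1/r$, so (5.1) remains valid with constants depending on $r$. By (3.2), (5.1) and (5.2), the stochastic error is $O(n^{-1/2}m^{\zeta/2})$. Both bounds are $O(n^{-\beta/(2\beta+2\zeta)})$. ∎

**Remarks:** For $p>4$ we have $2\beta+2-4/p>2\beta+1$. Theorems 6.1 and 6.3 thus show that generalized Bernstein polynomials improve on all linear combinations of classical Bernstein estimators by a power of $n$, at every smoothness. These combinations include the estimator of Leblanc (2010) and its analogues of all orders. When $\beta<2$, Corollary 5.2 shows that a single generalized estimator already gives an improvement by a power of $n$.

Prakasa Rao (2005) closed by asking whether generalized polynomials can give faster rates than refinements of the classical estimator. The answer is affirmative for the refinements and losses just described. Theorem 6.3 does not cover data-dependent coefficients, the nonlinear corrections of Igarashi and Kakizawa (2014), or the modified estimators of Kakizawa (2004), which that question mentions specifically. We also leave open whether a combination of classical estimators can attain the minimax rate at $p=4$.
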